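\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Turning adversarially contaminated outputs into clean data\\ in high dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with Gaussian inputs when an adversary rewrites $o$ of the $n$ outputs. \citet{DT19} and \citet{SF20a} bounded the error of the extended Lasso in this model, and later papers treated other estimators one at a time. We show that the data themselves can be repaired, for all procedures at once. Given only a crude estimator for clean data, a randomized map produces a sample on which no event is more likely than on a clean sample, up to the effect of a one-dimensional Gaussian shift of order $o\sqrt{\log(en/o)/n}$ and small remainders. The shift does not depend on the dimension, on the unknown covariance or on the structure of the coefficient vector, and no map achieves a shift of smaller order. In sparse regression with polynomially growing sparsity, the contamination can be erased in total variation if and only if $o\ll\sqrt{n/\log n}$. We also show, by black-box reductions in both directions, that tolerating $o$ adversarial outputs is equivalent to having failure probability $\exp(-o^2/n)$ on clean data, up to logarithmic factors in the exponent.
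\end{abstract}

\tableofcontents

\section{Introduction}
Let $(X_1,y_1),\dots,(X_n,y_n)\in\R^d\times\R$ follow the model
\begin{align}\label{e:model}
y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n,
\end{align}
where the inputs $X_i\sim\mc N(0,\Sigma)$ and the noises $\xi_i\sim\mc N(0,\sigma^2)$ are all independent. Write $X=(X_1,\dots,X_n)^\top$ and $Y=(y_1,\dots,y_n)^\top$. The vector $\theta^*$ has at most $o\ge1$ non-zero entries. Their positions and values are chosen by an adversary who knows $X$, $\xi$, $\beta^*$, $\Sigma$ and the method of the statistician. Only the random numbers that the statistician draws afterwards are hidden from the adversary. We call a sample \emph{clean} if $\theta^*=0$.

For $s$-sparse $\beta^*$, \citet{NT13} analyzed the extended Lasso, which minimizes
\begin{align}\label{e:ext}
\frac1{2n}\|Y-X\beta-\sqrt n\,\theta\|_2^2+\lambda_s\|\beta\|_1+\lambda_o\|\theta\|_1 .
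\end{align}
Their rate was $\sqrt{s\log d/n}+\sqrt{o\log n/n}$. \citet{DT19} improved it to
\begin{align}\label{e:DT}
\sqrt{\frac{s\log d}{n}}+\frac on\sqrt{\log n\,\log\frac no}.
\end{align}
\citet{SF20a} reached \eqref{e:DT} by another route. They counted the uncontaminated observations that fall on the linear part of the Huber loss, and called this number $C_{cut}$.

The second term of \eqref{e:DT} contains neither $s$ nor $d$. This suggests that it has nothing to do with the Lasso and describes the damage done to the data. Yet its proofs depend on convexity, on the $\ell_1$ penalty and on a restricted eigenvalue condition, and they control a single loss. They say nothing about a greedy algorithm, a posterior distribution, a test or a confidence interval. We therefore ask the following question. \emph{Can a contaminated sample be turned into a sample that behaves like a clean one, whatever is done with it afterwards?}

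We answer this question and determine the order of the price. Let
\begin{align}\label{e:mu}
\mu(o)=\frac{o}{\sqrt n}\sqrt{\log\frac{en}{o}},
\end{align}
and let $\Phi$ be the standard normal distribution function.
\begin{itemize}
\item We construct a map whose output falls into any event of clean probability $p$ with probability at most about $\Phi(\Phi^{-1}(p)+C\mu(o))$ (Theorem~\ref{t:main}). The map does not use $\Sigma$. It calls a crude, non-robust estimator as a black box. Every sub-Gaussian error bound for clean data, in any loss, then has a robust version.
\item The order of $\mu(o)$ cannot be improved by any map (Theorem~\ref{t:opt}). In sparse regression with polynomially growing sparsity, the output can be made clean in total variation exactly when $o\ll\sqrt{n/\log n}$ (Theorem~\ref{t:thr}).
\item Robustness to adversarial outputs and high confidence on clean data reduce to each other (Theorem~\ref{t:equiv}). The reductions preserve polynomial running time.
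\end{itemize}

The rate \eqref{e:DT} has been refined several times. \citet{Tho20} obtained the contamination term $(o/n)\log(n/o)$ with a sorted Huber loss, for sparse and low-rank parameters. \citet{SF20b} obtained $(o/n)\sqrt{\log(n/o)}$ with a Huber threshold of constant order. \citet{MNW22} gave a tuning-free estimator, and \citet{SLCX23} studied non-convex iterations. Each of these papers analyzes particular estimators. The minimax contamination term for estimation is $o/n$. It is attained by regression depth \citep{Gao20}, which is not computationally tractable. \citet{DGKPX26} compared several models of output contamination and proved statistical and computational lower bounds.

Some general connections are also known. \citet{CL24} proved that adversarially robust estimators have high-confidence guarantees, and exhibited an obstruction to a black-box converse in mean estimation. \citet{GH22} showed that high confidence implies robustness for estimators that are also differentially private. Randomized smoothing \citep{CRK19} applies to every procedure, but it pays for the Euclidean norm of the perturbation. Even for bounded outliers this gives a shift of order $\sqrt o$, which corresponds to the rate $\sqrt{o/n}$. \citet{LBP24} constructed efficient total variation reductions between specified noise laws, and \citet{TLSJ26} reduced regression without a variance to regression with one. The aim of repairing a sample goes back at least to the sampling correctors of \citet{CGR18} for discrete distributions. We know of no earlier transformation of the model \eqref{e:model} into the clean model.

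The rest of the paper is arranged as follows. Section~\ref{s:main} states the results and explains the argument. Section~\ref{s:pre} collects standard inequalities. Section~\ref{s:key} compares clean noise with sparsely perturbed noise. Section~\ref{s:cut} controls $C_{cut}$ along an iteration and gives a first transfer theorem. Section~\ref{s:last} analyzes a last step that removes a logarithmic factor, and Section~\ref{s:proof} proves the main theorem. Sections~\ref{s:lower} and~\ref{s:equiv} treat optimality and the equivalence with high confidence.

\section{Main theorem and outline of proof}\label{s:main}

\subsection{Main theorem}
The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $\gamma$ or $\epsilon$ indicates dependence on that parameter only. Let $P_{m,v}$ be the law of a clean sample of size $m$ with the same $\beta^*$ and $\Sigma$ as in \eqref{e:model} and with noise variance $v^2$. For $\mu\ge0$, put
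\[
T_\mu(p)=\Phi\bigl(\Phi^{-1}(p)+\mu\bigr),\qquad 0\le p\le1 .
\]
This is the largest probability under $\mc N(\mu,1)$ of an event that has probability $p$ under $\mc N(0,1)$. It is the comparison used in Gaussian differential privacy \citep{DRS22}.

A function or a set of samples is \emph{invariant} if it is unchanged by $(X,Y)\mapsto(OX,OY)$ for every orthogonal matrix $O$. A randomized procedure is invariant if the law of its output is unchanged. Every procedure that uses only $X^\top X$, $X^\top Y$ and $\|Y\|_2$ is invariant.

The following definition is our only structural assumption. The absolute constant $c_0\in(0,1/2]$ is fixed after Lemma~\ref{l:spread}.

\begin{definition}[Pilot]\label{d:pilot}
An invariant estimator $\mc A(X,Y,v)$ is an $(m,\delta_0,\pi_0)$-pilot if there is an invariant set $\mc X$ of $m\times d$ matrices with $\Pb(X\notin\mc X)\le\pi_0$ and with the following property. For every $X\in\mc X$ and $v\ge\sigma$, if $Y\sim\mc N(X\beta^*,v^2I_m)$, then with probability at least $1-\delta_0$,
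\[
\|X(\mc A(X,Y,v)-\beta^*)\|_2\le c_0v\sqrt m .
\]
It is a strong pilot if $\|\Sigma^{1/2}(\mc A(X,Y,v)-\beta^*)\|_2\le v/2$ holds on the same event.
\end{definition}

A pilot need not be robust, convex or consistent. It only has to predict clean data to within a small fraction of the noise level. Appendix~\ref{a:lasso} shows that the ordinary Lasso is a strong pilot under a restricted eigenvalue condition.

\begin{theorem}\label{t:main}
Let $\gamma\in(0,1]$, $k=\max(o,\lceil n^{1/4}\rceil)$, $\lambda=\log(en/k)$, $n_0=\lceil n/\lambda\rceil$, $m=n-n_0$ and $v^2=(1+\gamma)\sigma^2$. Suppose that $k\le c_\gamma n$, that $\|\Sigma^{1/2}\beta^*\|_2\le2^K\sigma$ for an integer $K\ge1$, and that $\mc A$ is a strong $(n_0,\delta_0,\pi_0)$-pilot. There is a randomized map $\mc M$, which uses only $\sigma,k,K,\gamma$ and $K+1$ calls to $\mc A$, with the following property. For every adversary, every measurable set $B$ and every $1\le t\le c_\gamma\sqrt n$,
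\begin{align}\label{e:main}
\Pb\{\mc M(X,Y)\in B\}\le T_{C_\gamma\mu(k)+\gamma t}\bigl(P_{m,v}(B)\bigr)+C\bigl(e^{-t^2}+\delta_*\bigr),
\end{align}
where
\[
\delta_*=\pi_0+K\,T_{C\mu(k)}(\delta_0)+Ke^{-k/(3\lambda)} .
\]
\end{theorem}

The dimension $d$ and the covariance $\Sigma$ are arbitrary, and $B$ may depend on $\beta^*$ and $\Sigma$. Apart from the calls to $\mc A$, the map only clips residuals, rescales them, adds Gaussian noise and applies a random rotation. Note that $\mu(k)\le\mu(o)+C$.

\begin{corollary}\label{c:subg}
Assume the conditions of Theorem~\ref{t:main}. Consider an invariant procedure and a real loss that depends on its output, $\beta^*$, $\Sigma$ and $X^\top X$. Let $r,b\ge0$. Suppose that under $P_{m,v}$, for all $X$ in an invariant set of probability at least $1-\pi$,
\[
\Pb(\mathrm{loss}>r+bx\mid X)\le e^{-x^2/2},\qquad0\le x\le\sqrt m .
\]
Then, for $1\le t\le c_\gamma\sqrt n$, the same procedure applied to $\mc M(X,Y)$ has loss at most $r+b(C_\gamma\mu(k)+4t)$ with probability at least $1-\pi-C(e^{-t^2}+\delta_*)$.
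\end{corollary}

Let us compare this with earlier bounds. In the setting of \citet{SF20a}, $\beta^*$ is $s$-sparse, $\Sigma$ satisfies the restricted eigenvalue condition $\mathrm{RE}(s,5,\kappa)$ and $\rho^2=\max_j\Sigma_{jj}$. If $\rho^2s\log d\le c\kappa^2n_0$, then Corollary~\ref{c:subg} with $\gamma=1$ and Proposition~\ref{p:lasso} show that the ordinary Lasso on the repaired data satisfies
\[
\|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2\le C\sigma\left(\frac\rho\kappa\sqrt{\frac{s\log d}{n}}+\frac on\sqrt{\log\frac{en}{o}}+\frac t{\sqrt n}\right).
\]
The dependence on $o$ is better than in \eqref{e:DT} and equals that of \citet{SF20b}. What is new is that the same term is obtained for every procedure with $b\asymp\sigma/\sqrt n$, and that the clean error $r$ enters with constant one. For instance, least squares with any convex penalty satisfies the hypothesis for the prediction loss $\|X(\hat\beta-\beta^*)\|_2/\sqrt m$, with $b=v/\sqrt m$ and with $r$ a bound on the median loss \citep{BT17}. The corollary applies in the same way to non-convex algorithms and to the error in a single coordinate.

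When $\mu(k)$ is small, \eqref{e:main} is a bound in total variation. To state the resulting threshold, let $\Theta=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le2^n\sigma\}$ and
\[
\mc D(m,v)=\inf_{\mc M}\ \sup_{\beta^*\in\Theta}\ \sup_{\text{adversaries}}\ \mathrm{TV}\bigl(\text{law of }\mc M(X,Y),\,P_{m,v}\bigr).
\]
The infimum runs over all randomized maps, without computational restrictions.

\begin{theorem}\label{t:thr}
Let $\Sigma=I_d$ and fix $\vartheta\in(0,1)$. Let $n\to\infty$ with $n^\vartheta\le s\le d$ and $s\log d\,\log n/n\to0$.
\begin{itemize}
\item[(a)] If $o\sqrt{\log n/n}\to0$, then $\mc D(m,v)\to0$ for some $m,v$ with $m/n\to1$ and $v/\sigma\to1$. This is achieved with $n+1$ calls to the Lasso.
\item[(b)] If $\liminf o\sqrt{\log n/n}>0$, then $\liminf\mc D(\lceil n/2\rceil,2\sigma)>0$. If $o\sqrt{\log n/n}\to\infty$, then $\mc D(\lceil n/2\rceil,2\sigma)\to1$.
\end{itemize}
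\end{theorem}

Below the threshold, every coverage probability, level, power, false discovery rate and limit law under $P_{m,v}$ holds asymptotically for the repaired data. Above it, repair is impossible even if we give up half of the sample and double the noise level. The next theorem shows that $\mu(o)$ is also the right shift for larger $o$.

\begin{theorem}\label{t:opt}
Let $\Sigma=I_d$, $d\ge n^4$, $o\le cn$, $\mu(o)\ge C$, $n/2\le m\le n$ and $\sigma\le v\le2\sigma$. For every randomized map $\mc M$, there are a vector $\beta^*$ with $\|\beta^*\|_2\le c_0\sigma/2$, an adversary and a set $B$ such that
\[
P_{m,v}(B)\le e^{-c\mu(o)^2},\qquad\Pb\{\mc M(X,Y)\in B\}\ge1/2 .
\]
\end{theorem}

For such $\beta^*$ the zero estimator is a strong pilot, so Theorem~\ref{t:main} applies. Hence $C_\gamma\mu(k)$ in \eqref{e:main} cannot be replaced by a small multiple of $\mu(o)$. In particular, the factor $\sqrt{\log(n/o)}$ in \eqref{e:DT} is necessary for repairing the data, although it is not part of the minimax rate of estimation.

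The last theorem describes when a robust estimator exists. In its statement, the error of $\hat\beta$ is $\|X(\hat\beta-\beta^*)\|_2/\sqrt n$.

\begin{theorem}\label{t:equiv}
Let $\ell=o\log(en/o)\le cn$, $\delta\in(0,1)$ and $\|\Sigma^{1/2}\beta^*\|_2\le2^K\sigma$ with an integer $K\ge1$.
\begin{itemize}
\item[(a)] Let $\mc A$ be invariant and $r\le c_0$. Suppose that, for all $X$ in an invariant set of probability at least $1-\delta$ and all noise levels $v\ge\sigma$, its error on clean data exceeds $rv$ with probability at most $(\delta/K)^2e^{-C\ell^2/n}$. Then $K+1$ calls to $\mc A$ give an estimator whose error is at most $\sqrt2\,r\sigma$ with probability at least $1-4\delta-CKe^{-\ell}$, against every adversary.
\item[(b)] Suppose that an estimator $\mc R$ has error at most $r\sigma$ with probability at least $1-\delta$ against every adversary. Then $\lceil o^2/(4n)\rceil$ calls to $\mc R$ give an invariant estimator with the following property. For all $X$ in an invariant set of probability at least $1-8\delta$, its error on clean data exceeds $3r\sigma$ with probability at most $2e^{-o^2/(32n)}$.
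\end{itemize}
\end{theorem}

Part (b) adapts a known principle \citep{CL24} to a fixed design. Part (a) is the new direction. Neither reduction changes the sample size.

\begin{remark}
As in \citet{SF20a}, the inputs and noises are Gaussian, and $\sigma$ and an upper bound on the number of outliers are known. The rotation invariance of the design is essential to our proofs. We do not try to optimize the constants.
\end{remark}

\subsection{Outline of the proof of the main theorem}
Suppose first that the outliers are of order $\sigma$, so that the noise is $\xi+u$ with $u$ sparse and $\|u\|_2\asymp\sigma\sqrt o$. Add fresh Gaussian noise and rotate the sample at random. Given $X$ and a noise vector $w$, let $F(X,w)$ be $\Phi^{-1}$ of the probability that the result falls into $B$. After scaling, $F$ is $1$-Lipschitz in $w$, which bounds the effect of $u$ by $\|u\|_2$.

This bound is wasteful. The function $F$ sees $w$ only relative to $X$, and the orientation of $X$ is uniformly random. A fixed $u$ therefore acts on $F$ as a random direction, and its effect is of order $\|u\|_2/\sqrt n$. The adversary chooses among essentially $\exp\{Co\log(en/o)\}$ vectors $u$. The largest effect is thus of order $\|u\|_2\sqrt{o\log(en/o)/n}\asymp\sigma\mu(o)$. This is the content of Section~\ref{s:key}. It plays the role of Proposition~4 of \citet{DT19}, but it involves no norm or cone in $\R^d$.

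To make the outliers bounded, we alternate between clipping the residuals and calling the pilot, and we halve the clipping level each time. Every good observation that is clipped acts as one more outlier, so we must keep $C_{cut}$ of order $o$. Section~\ref{s:cut} does this with a clipping level of order $\sqrt{\log(en/o)}$ times the current scale. This costs one extra factor $\sqrt{\log(en/o)}$.

To remove that factor, we run the iteration on a small random part of the sample and clip the other part at a constant level. Then $C_{cut}$ is proportional to $n$, but a rescaling makes the clipping error uncorrelated with the inputs. The adversary can couple the two parts, so the pilot is not independent of the second part. We bound this dependence by applying the result of Section~\ref{s:cut} once more.

\section{Preliminary}\label{s:pre}
The letters $g,g',g'',g_j$ denote independent standard Gaussian vectors, and $Z$ denotes a standard normal variable.

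\begin{lemma}\label{l:T}
The function $T_\mu$ is increasing and concave, and it satisfies $T_\mu(p)\le p+\mu$ and $T_\mu(p)\le e^{\mu^2/2}\sqrt p$. For measurable $f:\R^n\to[0,1]$, $\tau>0$ and $w,w'\in\R^n$,
\begin{align}\label{e:NP}
\E f(w+\tau g)\le T_{\|w-w'\|_2/\tau}\bigl(\E f(w'+\tau g)\bigr).
\end{align}
\end{lemma}
\begin{proof}
The derivative $\exp\{-\mu\Phi^{-1}(p)-\mu^2/2\}$ is positive and non-increasing. The first bound follows from $\Phi'\le1$. The second is the Cauchy--Schwarz inequality, since the likelihood ratio of $\mc N(\mu,1)$ to $\mc N(0,1)$ has second moment $e^{\mu^2}$. Inequality \eqref{e:NP} is the Neyman--Pearson lemma, as in \citet{CRK19}.
\end{proof}

In Sections~\ref{s:pre}--\ref{s:cut}, $k$ is any integer that satisfies
\[
\text{(c1)}\qquad o\le k\le n,\qquad\ell:=k\lambda\le cn,\qquad\text{where }\lambda=\log(en/k).
\]
Let $\|w\|_{(k)}=\max_{|S|=k}\|w_S\|_2$. We call $w\in\R^n$ \emph{$\Lambda$-spread} if $\|w\|_{(k)}\le\Lambda\sqrt{\ell/n}\,\|w\|_2$.

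We use Gaussian concentration and concentration on the sphere \citep{Ver18}. The latter says that a $1$-Lipschitz function of a uniform point on the unit sphere of $\R^n$ is within $Ct/\sqrt n$ of its mean with probability at least $1-2e^{-t^2}$.

\begin{lemma}\label{l:spread}
With probability at least $1-3e^{-\ell}$, we have $\|g\|_{(k)}\le3\sqrt\ell$ and $0.9\sqrt n\le\|g\|_2\le1.1\sqrt n$. There is an absolute constant $C_1\ge2$ such that every random vector with a rotation invariant law is $C_1$-spread with probability at least $1-e^{-400\ell}$.
\end{lemma}
\begin{proof}
There are at most $e^\ell$ sets $S$ of size $k$. For each of them, $\Pb(\|g_S\|_2>\sqrt k+2\sqrt\ell)\le e^{-2\ell}$. The bound on $\|g\|_2$ fails with probability at most $2e^{-\ell}$, by (c1). For the last claim, condition on the norm. If $x$ is uniform on the unit sphere, then $\|x_S\|_2$ is $1$-Lipschitz and has mean at most $\sqrt{k/n}$. Take $t^2=402\ell$ and sum over $S$.
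\end{proof}

We fix $c_0=1/C_1$.

\begin{lemma}\label{l:bern}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with sub-exponential norm at most $C$ and with $\E\zeta_1^2\le a^2\le1$. For $0\le t\le ca^3\sqrt n$, we have $|\sum_i(\zeta_i-\E\zeta_i)|\le2at\sqrt n$ with probability at least $1-2e^{-t^2}$.
\end{lemma}
\begin{proof}
For $|x|\le ca^2$, we have $\E e^{x(\zeta_1-\E\zeta_1)}\le1+x^2a^2/2+C|x|^3\le e^{x^2a^2}$. Apply Chernoff's bound with $x=\pm t/(a\sqrt n)$.
\end{proof}

\section{Relation between clean noise and sparsely perturbed noise}\label{s:key}

\subsection{Smoothed tests}
A \emph{test} is a measurable function $f(X,Y)$ with values in $[0,1]$. For $\tau>0$, let
\[
f_\tau(X,w)=\E_g\,f(X,X\beta^*+w+\tau g).
\]
Thus $f_v(X,0)$ is the conditional mean of the test on clean data with noise level $v$.

We call a measurable real function $F(X,w)$ \emph{admissible} if it is $1$-Lipschitz in $w$ and $F(OX,Ow)=F(X,w)$ for every orthogonal $O$. For an invariant test $f$, put
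\begin{align}\label{e:F}
F(X,w)=\tau\,\Phi^{-1}\bigl(f_\tau(X,w)\bigr).
\end{align}
If $f_\tau(X,0)\in\{0,1\}$, then $f_\tau(X,\cdot)$ is constant, and we put $F(X,\cdot)=0$ instead. By \eqref{e:NP}, $F$ is admissible. In both cases,
\begin{align}\label{e:FT}
f_\tau(X,w)\le T_{|F(X,w)-F(X,w')|/\tau}\bigl(f_\tau(X,w')\bigr).
\end{align}

\subsection{Increments of admissible functions}
In this subsection, $F$ is admissible and $h\in\R^n$ is a fixed vector that is either a unit vector or zero. The random matrix $X$ is only assumed to have the same law as $OX$ for every orthogonal $O$ with $Oh=h$.

The symmetrization in the next proof is the device used by \citet{Sch89} for Dvoretzky's theorem.

\begin{lemma}\label{l:two}
Let $w$ and $w'\neq0$ be fixed, with $|\ip{w'}h|\le\|w'\|_2/2$ and $\|w\|_2\le3\|w'\|_2$. For $t\ge0$, with probability at least $1-2e^{-t^2}$,
\[
|F(X,w)-F(X,w')|\le C\left(|\ip{w-w'}h|+\frac{\bigl|\|w\|_2^2-\|w'\|_2^2\bigr|}{\|w'\|_2}+\frac{t\,\|w-w'\|_2}{\sqrt n}\right).
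\]
\end{lemma}
\begin{proof}
Let $Q=I-hh^\top$. Let $w''$ be a nearest point to $w$ in the orbit $\{Ow':Oh=h\}$. Then $\|w-w''\|_2\le\|w-w'\|_2$ and
\[
\|w-w''\|_2\le|\ip{w-w'}h|+\bigl|\|Qw\|_2-\|Qw'\|_2\bigr| .
\]
We have $\|Qw'\|_2\ge\|w'\|_2/2$, $|\ip{w+w'}h|\le4\|w'\|_2$ and
\[
\|Qw\|_2^2-\|Qw'\|_2^2=\|w\|_2^2-\|w'\|_2^2-\ip{w-w'}h\ip{w+w'}h .
\]
By the Lipschitz property, $|F(X,w)-F(X,w'')|$ is therefore bounded by the first two terms of the claim.

Put $a=(w''+w')/2$ and $b=(w''-w')/2$. Then $b$ is orthogonal to $a$ and to $h$, and $\|b\|_2\le\|w-w'\|_2$. Let $O$ be uniform on the group of orthogonal matrices fixing $h$, and independent of $X$. Since $O^\top X$ has the law of $X$, the difference $F(X,w'')-F(X,w')$ has the law of
\[
F(X,Oa+Ob)-F(X,Oa-Ob).
\]
Given $X$ and $Oa$, the vector $Ob$ is uniform on the sphere of radius $\|b\|_2$ in $\{h,Oa\}^\perp$. This space has dimension at least $n-2$. The displayed difference is an odd $2$-Lipschitz function of $Ob$, so its conditional mean is zero. Concentration on the sphere gives the third term.
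\end{proof}

\begin{proposition}\label{p:unif}
Let $\Lambda\ge2$ and $\Lambda^2\ell\le n$. Let $w\ne0$ be fixed. Suppose that $w$ and $h$ are $\Lambda$-spread, $|\ip wh|\le\|w\|_2/2$ and $0<R\le\Lambda\sqrt{\ell/n}\,\|w\|_2$. Then, with probability at least $1-2e^{-\ell}$,
\[
\sup_{\|u\|_0\le2k,\ \|u\|_2\le R}|F(X,w+u)-F(X,w)|\le C\Lambda R\sqrt{\ell/n}.
\]
\end{proposition}
\begin{proof}
Every $u$ in the supremum satisfies $\|u\|_2\le\|w\|_2$ and $|\ip ux|\le\sqrt2R\|x\|_{(k)}$ for all $x$. Hence
\[
|\ip uh|\le\sqrt2\Lambda R\sqrt{\ell/n},\qquad
\frac{\bigl|\|w+u\|_2^2-\|w\|_2^2\bigr|}{\|w\|_2}\le\frac{2|\ip uw|+R^2}{\|w\|_2}\le4\Lambda R\sqrt{\ell/n}.
\]
The set of these $u$ contains a net of mesh $R\sqrt{k/n}$ with at most $\binom n{2k}(3\sqrt{n/k})^{2k}\le e^{5\ell}$ points. Apply Lemma~\ref{l:two} with $t^2=6\ell$ to the pair $(w+u,w)$ for each point $u$ of the net. Passing from the net to a general $u$ costs at most $R\sqrt{k/n}\le R\sqrt{\ell/n}$.
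\end{proof}

\subsection{Transfer inequality for bounded outliers}
We return to the Gaussian design of \eqref{e:model}. Its law is invariant under all orthogonal matrices, whatever $\Sigma$ is.

\begin{proposition}\label{p:sparse}
Let $\tau>0$ and $v^2=\sigma^2+\tau^2$. Let $u$ be a random vector with $\|u\|_0\le2k$ and $\|u\|_2\le18v\sqrt\ell$, and let $g$ be independent of $(X,\xi,u)$. For every invariant test $f$,
\[
\E f(X,X\beta^*+\xi+u+\tau g)\le\E\,T_\mu\bigl(f_v(X,0)\bigr)+5e^{-\ell},\qquad\mu=\frac{Cv}{\tau}\frac\ell{\sqrt n}.
\]
\end{proposition}
\begin{proof}
Put $\tau'=\tau/\sqrt2$ and write $\tau g=\tau'g'+\tau'g''$. The vector $w=\xi+\tau'g'$ is independent of $X$, and its entries are i.i.d. centered Gaussian with variance between $v^2/2$ and $v^2$. By Lemma~\ref{l:spread}, with probability at least $1-3e^{-\ell}$, it satisfies the conditions of Proposition~\ref{p:unif} with $h=0$, $R=18v\sqrt\ell$ and $\Lambda=30$.

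Apply that proposition, given $w$, to the function \eqref{e:F} built from $f_{\tau'}$. Its conclusion is uniform in $u$. By \eqref{e:FT}, with probability at least $1-5e^{-\ell}$,
\[
f_{\tau'}(X,w+u)\le T_\mu\bigl(f_{\tau'}(X,w)\bigr).
\]
The expectation of the left side is the quantity to be bounded. On the right side, use the concavity of $T_\mu$ and $\E[f_{\tau'}(X,w)\mid X]=f_v(X,0)$.
\end{proof}

\section{Evaluation of $C_{cut}$ along the iteration}\label{s:cut}
Let $\psi_M(x)=\max(-M,\min(x,M))$, applied to vectors coordinatewise.

\medskip\noindent\textbf{Procedure I.} Put $\sigma_j=2^{K-j}\sigma$ and $M_j=6\sigma_j\sqrt\lambda$. Put $\tau_j=\sigma_j$ for $j<K$, $\tau_K=\sqrt\gamma\,\sigma$ and $v_j^2=\sigma^2+\tau_j^2$. Starting from $\beta_0=0$, compute
\begin{align*}
Y_j&=X\beta_j+\psi_{M_j}(Y-X\beta_j)+\tau_jg_j&&(0\le j\le K),\\
\beta_{j+1}&=\mc A(X,Y_j,v_j)&&(0\le j<K).
\end{align*}
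Return $(X,Y_K)$.
\medskip

Without the added noise, $Y_j$ equals $Y-\sqrt n\,\theta$, where $\theta$ minimizes \eqref{e:ext} for $\beta=\beta_j$ and $\lambda_o\sqrt n=M_j$. Procedure~I is thus a noisy version of alternating minimization for the extended Lasso \citep[see][]{SO11}, with $\mc A$ in place of the Lasso step.

Let $z_j=X(\beta^*-\beta_j)$, and let $\mc E_j$ be the event
\[
\|\xi\|_{(k)}\le3\sigma\sqrt\ell,\qquad\|z_j\|_{(k)}\le3\sigma_j\sqrt\ell .
\]
In analogy with \citet{SF20a}, let $C_{cut}$ be the number of coordinates of the clean residual $\xi+z_j$ whose absolute value exceeds $M_j$.

\begin{lemma}\label{l:cut}
On $\mc E_j$, we have $C_{cut}<k$ and
\[
Y_j=X\beta^*+\xi+u_j+\tau_jg_j,\qquad\|u_j\|_0\le2k,\qquad\|u_j\|_2\le18\sigma_j\sqrt\ell .
\]
\end{lemma}
\begin{proof}
Put $r=\xi+z_j$. Then $\|r\|_{(k)}\le6\sigma_j\sqrt\ell=M_j\sqrt k$, so fewer than $k$ entries of $r$ exceed $M_j$ in absolute value. The stated identity holds with
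\[
u_j=\{\psi_{M_j}(r+\sqrt n\,\theta^*)-\psi_{M_j}(r)\}+\{\psi_{M_j}(r)-r\}.
\]
The first term has at most $k$ non-zero entries and norm at most $2M_j\sqrt k$. The second has $C_{cut}$ non-zero entries and norm at most $\|r\|_{(k)}$.
\end{proof}

The guarantee of the pilot controls only $\|z_{j+1}\|_2$. To control $\|z_{j+1}\|_{(k)}$, we show that the adversary cannot make the error of the pilot concentrate on a few observations.

\begin{proposition}\label{p:iter}
Assume (c1) and $\|\Sigma^{1/2}\beta^*\|_2\le2^K\sigma$ with $K\ge1$. If $\mc A$ is an $(n,\delta_0,\pi_0)$-pilot, then
\[
\Pb(\mc E_K^c)\le\pi_0+K\,T_{C\ell/\sqrt n}(\delta_0)+CKe^{-\ell}.
\]
\end{proposition}
\begin{proof}
The entries of $z_0=X\beta^*$ are i.i.d. centered Gaussian with variance at most $\sigma_0^2$. Hence $\Pb(\mc E_0^c)\le6e^{-\ell}$ by Lemma~\ref{l:spread}.

Fix $j<K$. Put $u=u_j1_{\mc E_j}$ and
\[
z=X\bigl\{\beta^*-\mc A(X,X\beta^*+\xi+u+\sigma_jg_j,v_j)\bigr\}.
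\]
Then $z=z_{j+1}$ on $\mc E_j$, and $g_j$ is independent of $(X,\xi,u)$. Note that $\sigma_j\le v_j\le\sqrt2\sigma_j$.

First, consider the invariant test
\[
f(X,Y)=1_{\mc X}(X)\,\Pb\bigl\{\|X(\mc A(X,Y,v_j)-\beta^*)\|_2>c_0v_j\sqrt n\bigr\},
\]
where the probability is over the random numbers of $\mc A$. It satisfies $f_{v_j}(X,0)\le\delta_0$. Proposition~\ref{p:sparse} gives
\begin{align}\label{e:it1}
\Pb\bigl(X\in\mc X,\ \|z\|_2>c_0v_j\sqrt n\bigr)\le T_{C\ell/\sqrt n}(\delta_0)+5e^{-\ell}.
\end{align}

Next, suppose that $u$ is replaced by $0$. The input of $\mc A$ is then a clean sample, whose law is invariant. Since $\mc A$ is invariant, $z$ has a rotation invariant law. By Lemma~\ref{l:spread}, it fails to be $C_1$-spread with probability at most $e^{-400\ell}$. To restore $u$, condition on $(X,\xi,u)$, apply \eqref{e:NP} to $g_j$, and average using concavity. Since $\|u\|_2/\sigma_j\le18\sqrt\ell$, we obtain
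\begin{align}\label{e:it2}
\Pb(z\text{ is not $C_1$-spread})\le T_{18\sqrt\ell}(e^{-400\ell})\le e^{162\ell-200\ell}\le e^{-\ell}.
\end{align}

If $X\in\mc X$ and neither of the events in \eqref{e:it1} and \eqref{e:it2} occurs, then
\[
\|z\|_{(k)}\le C_1c_0v_j\sqrt\ell\le2\sqrt2\,\sigma_{j+1}\sqrt\ell\le3\sigma_{j+1}\sqrt\ell .
\]
Thus $\Pb(\{X\in\mc X\}\cap\mc E_j\cap\mc E_{j+1}^c)\le T_{C\ell/\sqrt n}(\delta_0)+6e^{-\ell}$. Sum over $j$.
\end{proof}

\begin{theorem}\label{t:I}
Assume the conditions of Proposition~\ref{p:iter}. Let $\gamma\in(0,1]$ and $v^2=(1+\gamma)\sigma^2$. For every adversary and every invariant test $f$,
\[
\E f(X,Y_K)\le\E\,T_{C\ell/\sqrt{\gamma n}}\bigl(f_v(X,0)\bigr)+\pi_0+K\,T_{C\ell/\sqrt n}(\delta_0)+CKe^{-\ell}.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{p:sparse} with $u=u_K1_{\mc E_K}$ and $\tau=\tau_K$, and add $\Pb(\mc E_K^c)$.
\end{proof}

Theorem~\ref{t:I} keeps all $n$ observations and needs only an ordinary pilot. Its shift is of order $\ell/\sqrt n=\sqrt\lambda\,\mu(k)$. The next section removes the factor $\sqrt\lambda$.

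\section{Key propositions for the last step}\label{s:last}
From now on, $k,\lambda,n_0,m$ and $\mc A$ are as in Theorem~\ref{t:main}, and $k/n$ is small, so that $m\ge n/2$. By scaling, we take $\sigma=1$ in Sections~\ref{s:last} and~\ref{s:proof}.

\subsection{The procedure}
For $L\ge1$, define
\[
a=\Pb(|Z|\le L),\qquad q(x)=\frac{\psi_L(x)}a-x,\qquad\nu^2=\E\,q(Z)^2 .
\]
We have $a>2/3$ and $|q(x)|\le|x|$. Gaussian integration by parts gives
\begin{align}\label{e:orth}
\E\,Zq(Z)=0 .
\end{align}
By dominated convergence, $\E\,q(Z)^4\to0$ and $\nu\to0$ as $L\to\infty$. We will choose $L$ depending only on $\gamma$, with $10\nu^2\le\gamma$.

\medskip\noindent\textbf{Procedure II.}
\begin{enumerate}
\item Draw a uniformly random set $I_0$ of $n_0$ indices, and let $I_1$ be its complement. Run Procedure~I on $I_0$, with $k_0=\lceil2kn_0/n\rceil$ in place of $k$ and with $1$ in place of $\gamma$. Apply $\mc A$ with noise level $\sqrt2$ to the result, and call the output $\tilde\beta$.
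\item Put $r=Y_{I_1}-X_{I_1}\tilde\beta$. Let $\hat p$ be the fraction of its entries that lie in $[-1,1]$. Let $\hat b$ minimize $|2\Phi(1/b)-1-\hat p|$ over $b\in[1,2]$.
\item With $\tau^2=\gamma-5\nu^2$, put
\[
Y^\sharp=X_{I_1}\tilde\beta+\frac1a\psi_{L\hat b}(r)+\nu\sqrt{5-\hat b^2}\,g'+\tau g .
\]
Return $\mc M(X,Y)=(OX_{I_1},OY^\sharp)$ for a uniformly random $m\times m$ orthogonal matrix $O$.
\end{enumerate}

The first two terms of $Y^\sharp$ are classical pseudo-observations \citep{Bic76}. The identity \eqref{e:orth} also underlies the asymptotic equivalence between nonlinear and linear measurements for the Lasso \citep{TAH15}. The third term makes the total noise variance independent of the error of $\tilde\beta$.

\subsection{Dependence between the two parts}
Let $D=(X_{I_1},\xi_{I_1},g')$. We call $\beta$ \emph{close} if $\|\Sigma^{1/2}(\beta-\beta^*)\|_2\le1$. The vector $\tilde\beta$ may depend on $D$ through the adversary. The next proposition bounds the effect of this dependence, in the spirit of adaptive data analysis \citep{DFHPRR15}.

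\begin{proposition}\label{p:leak}
Let $\mc B$ be a measurable set such that $\Pb\{(\beta,D)\in\mc B\}\le p$ for every fixed close $\beta$. Then
\[
\Pb\{\tilde\beta\text{ is not close, or }(\tilde\beta,D)\in\mc B\}\le T_{C\mu(k)}(p)+C\delta_* .
\]
\end{proposition}
\begin{proof}
Since $k\ge n^{1/4}$, we have $k/\lambda\le k_0\le Ck/\lambda$. Also $k_0/n_0\ge k/n$. Hence $\ell_0=k_0\log(en_0/k_0)$ satisfies
\[
k/\lambda\le\ell_0\le Ck,\qquad\ell_0/\sqrt{n_0}\le C\mu(k),\qquad\ell_0/n_0\le Ck\lambda/n .
\]
The last quantity is small, so (c1) holds on $I_0$ for an adversary with budget $k_0$.

Given the data, the number of outliers in $I_0$ is hypergeometric with mean at most $kn_0/n$. By Chernoff's bound, which remains valid without replacement \citep{Hoe63}, it exceeds $k_0$ with probability at most $e^{-k/(3\lambda)}$. On this event, replace the contamination on $I_0$ by zero. This changes the probability in question by at most $\delta_*$.

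Now condition on $I_0$ and $D$. The clean observations on $I_0$ keep their law, and their contamination is that of an adversary with budget $k_0$. Therefore Theorem~\ref{t:I} applies, even to tests that depend on $D$. Writing $\beta=\mc A(X,Y,\sqrt2)$, we use the invariant tests
\[
f(X,Y)=1_{\mc X}(X)\,\Pb(\beta\text{ is not close}),\qquad
f^D(X,Y)=\Pb\{\beta\text{ is close and }(\beta,D)\in\mc B\},
\]
where the probabilities are over the random numbers of $\mc A$. The first satisfies $f_{\sqrt2}(X,0)\le\delta_0$, because the pilot is strong. Hence $\tilde\beta$ is not close with probability at most $C\delta_*$. For the second, the output of $\mc A$ on a clean sample is independent of $D$, so $\E f^D_{\sqrt2}(X,0)\le p$. Averaging the conclusion of Theorem~\ref{t:I} over $D$ and using concavity gives the bound $T_{C\mu(k)}(p)+C\delta_*$.
\end{proof}

\subsection{Clipping at a constant level}
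In this subsection and in Section~\ref{s:proof}, we write $X$ and $\xi$ for $X_{I_1}$ and $\xi_{I_1}$. Put
\[
w^\sharp=Y^\sharp-X\beta^*-\tau g,\qquad w_0=\sqrt{1+5\nu^2}\,\xi .
\]

\begin{proposition}\label{p:last}
For each $\epsilon\in(0,1/10]$, there is $L\ge1$ with $10\nu^2\le\epsilon$ and with the following property. Let $k\le c_\epsilon n$ and $1\le t\le c_\epsilon\sqrt n$. Let $F$ be admissible in dimension $m$, and replace $\tilde\beta$ by a fixed close vector $\beta$. Then, outside an event determined by $(\beta,D)$ of probability at most $C(e^{-t^2}+e^{-k})$,
\[
|F(X,w^\sharp)-F(X,w_0)|\le C\bigl(L^2\mu(k)+\epsilon t\bigr)
\]
holds simultaneously for all contaminations of at most $k$ outputs.
\end{proposition}
\begin{proof}
Let
\[
\eta=\|\Sigma^{1/2}(\beta^*-\beta)\|_2,\qquad z=X(\beta^*-\beta),\qquad r^\circ=\xi+z,\qquad b_*=\sqrt{1+\eta^2},\qquad h=z/\|z\|_2 .
\]
If $\eta=0$, put $h=0$ and omit the statements about $z/\eta$ below. The entries of $r^\circ$ are i.i.d. $\mc N(0,b_*^2)$. For $b\in[1,2]$, define
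\[
w(b)=\xi+b\,q(r^\circ/b)+\nu\sqrt{5-b^2}\,g',\qquad w_1=w(b_*).
\]
Since $b\,q(x/b)=\psi_{Lb}(x)/a-x$, we have $w^\sharp=w(\hat b)+u$, where
\[
u=\frac1a\{\psi_{L\hat b}(r)-\psi_{L\hat b}(r^\circ)\},\qquad\|u\|_0\le k,\qquad\|u\|_2\le6L\sqrt k .
\]
Differentiation in $b$ shows that $\|w(b)-w_1\|_2\le|b-b_*|\,\|V\|_2$, where $V_i=2L\,1\{|r_i^\circ|>L\}+2\nu|g_i'|$.

\emph{Step 1: moments.} The conditional means of $\xi_i$ and $z_i$ given $r_i^\circ$ are multiples of $r_i^\circ$. By \eqref{e:orth}, both variables are therefore uncorrelated with $q(r^\circ_i/b_*)$. It follows that
\begin{align}\label{e:mom}
\E(w_{1i}-w_{0i})z_i=0,\qquad\E w_{1i}^2=1+b_*^2\nu^2+(5-b_*^2)\nu^2=\E w_{0i}^2 .
\end{align}
Consider the four variables
\[
(w_{1i}-w_{0i})z_i/\eta,\qquad w_{1i}^2-w_{0i}^2,\qquad(w_{1i}-w_{0i})^2,\qquad V_i^2 .
\]
Their sub-exponential norms are bounded by an absolute constant, because $|q(x)|\le|x|$ and $V_i\le2|r_i^\circ|+2|g_i'|$. As $L\to\infty$, the fourth moments of $w_{1i}-w_{0i}$ and $V_i$ tend to zero, uniformly in $\eta\le1$. We choose $L$ so that the four variables have second moments at most $\epsilon^4$, and so that $10\nu^2\le\epsilon$. By \eqref{e:mom} and Lemma~\ref{l:bern}, with probability at least $1-8e^{-t^2}$,
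\begin{align}
|\ip{w_1-w_0}z|&\le2\epsilon^2t\eta\sqrt m,&\bigl|\|w_1\|_2^2-\|w_0\|_2^2\bigr|&\le2\epsilon^2t\sqrt m,\label{e:b1}\\
\|w_1-w_0\|_2^2&\le2\epsilon^2m,&\|V\|_2^2&\le2\epsilon^2m.\label{e:b2}
\end{align}

\emph{Step 2: norms and spread.} We work in dimension $m$, with $\ell_1=k\log(em/k)\in[k,k\lambda]$ in place of $\ell$. With probability at least $1-Ce^{-k}$, the first conclusion of Lemma~\ref{l:spread} holds for $\xi$, $z/\eta$ and $g'$, and $|\ip\xi h|\le0.1\sqrt m$. Together with \eqref{e:b2}, this gives
\[
0.75\sqrt m\le\|w_j\|_2\le1.3\sqrt m,\qquad|\ip{w_j}h|\le0.26\sqrt m\qquad(j=0,1).
\]
Since $|w_{1i}|\le2|\xi_i|+|z_i|+2|g_i'|$, the vectors $w_1$ and $h$ are $C$-spread.

\emph{Step 3: the scale.} By Hoeffding's inequality, with probability at least $1-2e^{-2t^2}$, the fraction of entries of $r^\circ$ in $[-1,1]$ is within $t/\sqrt m$ of $2\Phi(1/b_*)-1$. Any contamination changes this fraction by at most $k/m$. The derivative of $\Phi(1/b)$ is bounded away from zero on $[1,2]$, so $|\hat b-b_*|\le C(k/m+t/\sqrt m)$. By \eqref{e:b2} and the Lipschitz property,
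\begin{align}\label{e:s3}
|F(X,w^\sharp)-F(X,w_1+u)|\le|\hat b-b_*|\,\|V\|_2\le C\epsilon(\mu(k)+t).
\end{align}

\emph{Step 4: rotation.} Condition on $(\xi,z,g')$ in the events of Steps 1--3. Gaussian conditioning gives $X=zx^\top+X'$ for a fixed $x\in\R^d$, where $X'$ is independent of $(\xi,z,g')$ and has i.i.d. centered Gaussian rows. Thus the conditional law of $X$ is invariant under the orthogonal matrices that fix $h$. Proposition~\ref{p:unif}, with $R=6L\sqrt k$ and $\Lambda=CL$, gives
\begin{align}\label{e:s4}
|F(X,w_1+u)-F(X,w_1)|\le CL^2\sqrt{k\ell_1/m}\le CL^2\mu(k)
\end{align}
for all possible $u$, with probability at least $1-2e^{-k}$. Lemma~\ref{l:two}, together with \eqref{e:b1} and \eqref{e:b2}, gives
\begin{align}\label{e:s5}
|F(X,w_1)-F(X,w_0)|\le C\epsilon t
\end{align}
with probability at least $1-2e^{-t^2}$. Add \eqref{e:s3}, \eqref{e:s4} and \eqref{e:s5}.
\end{proof}

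\section{Proof of main theorem}\label{s:proof}

\subsection{Theorem}
We prove a slightly stronger statement, in which the clean probability is taken conditionally on the design.

\begin{theorem}\label{t:II}
Assume the conditions of Theorem~\ref{t:main}. There is $L$, depending only on $\gamma$, such that for every adversary, every invariant test $f$ and every $1\le t\le c_\gamma\sqrt n$,
\[
\E f(X,Y^\sharp)\le\E\,T_{C_\gamma\mu(k)+\gamma t}\bigl(f_v(X,0)\bigr)+C\bigl(e^{-t^2}+\delta_*\bigr).
\]
\end{theorem}
\begin{proof}
Take $\epsilon=c\gamma^{3/2}$ and the corresponding $L$ from Proposition~\ref{p:last}. Then $\tau^2\ge\gamma/2$. Let $F$ be given by \eqref{e:F}. Let $\mu_0=C\mu(k)$ be the shift in Proposition~\ref{p:leak}, and put $t'=(2t^2+\mu_0^2)^{1/2}$. If $c_\gamma$ is small, then $k\le c_\epsilon n$ and $t'\le c_\epsilon\sqrt n$. We also have $\mu_0^2\le k/3$, since $\mu(k)^2=k\cdot k\lambda/n$.

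Let $\mc B$ be the exceptional set of pairs $(\beta,D)$ in Proposition~\ref{p:last}, with $t'$ in place of $t$. By Lemma~\ref{l:T},
\[
T_{\mu_0}\bigl(\min\{1,C(e^{-t'^2}+e^{-k})\}\bigr)\le Ce^{\mu_0^2/2}\bigl(e^{-t'^2/2}+e^{-k/2}\bigr)\le C\bigl(e^{-t^2}+e^{-k/3}\bigr).
\]
Note that $e^{-k/3}\le\delta_*$. Proposition~\ref{p:leak} now shows that, with probability at least $1-C(e^{-t^2}+\delta_*)$, the conclusion of Proposition~\ref{p:last} holds for the actual $\tilde\beta$ and the actual contamination. On this event,
\[
\frac{|F(X,w^\sharp)-F(X,w_0)|}\tau\le\frac{C(L^2\mu(k)+\epsilon t')}{\sqrt\gamma}\le C_\gamma\mu(k)+\gamma t=:\mu,
\]
provided that the constant in $\epsilon$ is small. By \eqref{e:FT}, we get $f_\tau(X,w^\sharp)\le T_\mu(f_\tau(X,w_0))$.

The vector $g$ is independent of $(X,w^\sharp)$, so $\E f(X,Y^\sharp)=\E f_\tau(X,w^\sharp)$. The vector $w_0+\tau g$ is independent of $X$ and has law $\mc N(0,(1+\gamma)I_m)$, so $\E[f_\tau(X,w_0)\mid X]=f_v(X,0)$. The concavity of $T_\mu$ finishes the proof.
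\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:subg}}
For a measurable set $B$, let $f(X,Y)=\Pb_O\{(OX,OY)\in B\}$, where $O$ is uniformly random. This test is invariant, and $\E f(X,Y^\sharp)$ is the left side of \eqref{e:main}. Since $P_{m,v}$ is invariant, $\E f_v(X,0)=P_{m,v}(B)$. Theorem~\ref{t:main} follows from Theorem~\ref{t:II} and concavity.

For the corollary, put $\mu=C_\gamma\mu(k)+\gamma t$ and $x=2(\mu+t)\le2C_\gamma\mu(k)+4t$. After decreasing $c_\gamma$, we have $x\le\sqrt m$. Let $f$ be the probability that the loss exceeds $r+bx$, multiplied by the indicator of the invariant set in the hypothesis. Then $f_v(X,0)\le e^{-x^2/2}$ and $T_\mu(e^{-x^2/2})\le e^{\mu^2/2-x^2/4}\le e^{-t^2}$. Apply Theorem~\ref{t:II} and add $\pi$. \qed

\subsection{Proof of Theorem~\ref{t:thr}(a)}
Take $K=n$. We have $\mu(k)\to0$ and $\lambda\to\infty$, so $m/n\to1$. Since $n_0\ge n/\log(en)$, Proposition~\ref{p:lasso} shows that the Lasso is a strong $(n_0,e^{-cn_0},Ce^{-cn_0})$-pilot for all $\beta^*\in\Theta$. Hence $\delta_*\to0$. For fixed $\gamma$, take $t=\gamma^{-1/2}$ in \eqref{e:main} and use $T_\mu(p)\le p+\mu$. Taking the supremum over $B$ gives
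\[
\limsup_{n\to\infty}\mc D\bigl(m,\sigma\sqrt{1+\gamma}\bigr)\le\sqrt\gamma+Ce^{-1/\gamma}.
\]
Let $\gamma$ tend to zero sufficiently slowly with $n$. \qed

\section{Optimality of the shift}\label{s:lower}
In this section, $\Sigma=I_d$ and $\sigma=1$. Let $\omega$ be uniform on the unit sphere of the first $s$ coordinates, and let $\beta^*=\alpha\omega$. We construct an adversary that cancels the correlation between $y_i$ and $X_i^\top\omega$. It acts mainly where $|X_i^\top\omega|$ is large, which saves a factor $A$ in the number of outliers. Matching low moments along a hidden direction is familiar from statistical query lower bounds \citep{DKS17,DGKPX26}. Here it gives a bound that holds for all maps.

\subsection{Construction of the adversary}

\begin{proposition}\label{p:adv}
Let $0<\alpha\le c$, $A\ge1$ and $s\ge C$ satisfy
\[
e^{A^2/2}\le\alpha^{-1/2},\qquad n\alpha^2e^{A^2/2}\le s^{1/4}.
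\]
The outputs can be modified so that the number of changes is binomial with mean at most $n\alpha/A$, and so that the following holds. Every randomized statistic $W\in\R^s$ of the modified sample with $\|W\|_2^2\le4s$ satisfies
\[
|\E\ip W\omega|\le Cs^{-1/8},\qquad\E\ip W\omega^2\le5 .
\]
\end{proposition}
\begin{proof}
Let $\phi=\Phi'$ and $\chi(x)=x1\{|x|\le\log(1/\alpha)\}$. Define
\[
G_0(z)=\frac{\mathrm{sgn}(z)1\{|z|>A\}}{2\phi(A)},\qquad G(z)=\chi(z)-\E[Z\chi(Z)]\,G_0(z).
\]
We have $\E ZG_0(Z)=1$, $\E|G_0(Z)|\le1/A$ and $|G_0|\le2e^{A^2/2}$. Thus $G$ is odd, $\E ZG(Z)=0$ and $\E G(Z)^2\le Ce^{A^2/2}$. For small $\alpha$, we have $\alpha|\chi(y)G(z)|\le1$. Hence
\[
p(y\mid z)=\phi(y)\{1+\alpha\chi(y)G(z)\}
\]
is a probability density in $y$.

Given $z=X_i^\top\omega$, the clean output has density $\phi(y-\alpha z)$. By Taylor's formula, this density is within $C\alpha^2z^2$ of $\phi(y)(1+\alpha yz)$ in $L^1$. Let $Z'$ be an independent copy of $Z$. The total variation distance between $\phi(\cdot-\alpha z)$ and $p(\cdot\mid z)$, averaged over $z$, is at most
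\[
C\alpha^2+\frac\alpha2\E|Z'Z-\chi(Z')\chi(Z)|+\frac\alpha2\E|Z'|\,\E|G_0(Z)|\le C\alpha^2+\frac{0.4\alpha}A\le\frac\alpha A .
\]
In the last step we used $A^2\le\log(1/\alpha)$. We modify the outputs independently by a maximal coupling, so that $y_i$ has density $p(\cdot\mid X_i^\top\omega)$.

Let $\E_0$ refer to independent standard Gaussian inputs and outputs. Relative to this law, the modified sample has density $\mc L_\omega=\prod_i\{1+\alpha\chi(y_i)G(X_i^\top\omega)\}$. Let $\omega'$ be an independent copy of $\omega$, and put $x=\ip\omega{\omega'}$. The Hermite expansion of $G$ starts at degree three. Hence $H(x):=\E_0\mc L_\omega\mc L_{\omega'}-1$ satisfies
\[
|H(x)|\le\bigl\{1+\alpha^2|x|^3\E G(Z)^2\bigr\}^n-1\le Cs^{1/4}|x|^3\exp(Cs^{1/4}x^2).
\]
The variable $\sqrt s\,x$ is sub-Gaussian with an absolute constant. Therefore
\[
\E|x^jH(x)|\le Cs^{1/4-(3+j)/2},\qquad j=0,1,2 .
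\]
We may condition on the random numbers used by $W$. Since $\E x=0$, the Cauchy--Schwarz inequality gives
\[
|\E\ip W\omega|=\bigl|\E_0\ip W{\E_\omega\omega\mc L_\omega}\bigr|\le2\sqrt s\,\{\E\,xH(x)\}^{1/2}\le Cs^{-3/8}.
\]
Apply the same argument to the matrices $WW^\top$ and $\omega\omega^\top-I_s/s$, with the Frobenius inner product. Since $\E(x^2-1/s)=0$, we get
\[
\bigl|\E\ip W\omega^2-\E\|W\|_2^2/s\bigr|\le4s\,\{\E(x^2-1/s)H(x)\}^{1/2}\le Cs^{-1/8}.\qedhere
\]
\end{proof}

Suppose that $n\alpha/A\le o/2$. Then more than $o$ changes are needed with probability at most $e^{-o/6}$. The adversary that does nothing in this case respects its budget, and the law of its sample is within $e^{-o/6}$ of the law in Proposition~\ref{p:adv}.

For a sample $(X',Y')$ of size $m$, let $W_0$ be the first $s$ coordinates of $X'^\top Y'/\|Y'\|_2$, with $W_0=0$ if $Y'=0$. Put $W=W_01\{\|W_0\|_2^2\le4s\}$. Under $P_{m,v}$, Gaussian conditioning gives
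\begin{align}\label{e:W}
W_0\mid Y'\ \sim\ \mc N\left(\frac{\alpha\|Y'\|_2}{\alpha^2+v^2}\,\omega,\ I_s-\frac{\alpha^2}{\alpha^2+v^2}\,\omega\omega^\top\right).
\end{align}
We compare this with the law of $W$ computed from the output of a map $\mc M$.

\subsection{Proof of Theorem~\ref{t:thr}(b)}
Shrinking $\Theta$ can only decrease $\mc D$, so we may take $s=\lceil n^\vartheta\rceil$. Suppose that $o\ge x_0\sqrt{n/\log n}$ for all large $n$. Put $b=x_0\sqrt\vartheta/4$, $\alpha=b/\sqrt n$ and $A^2=(\log s)/4$. For large $n$, the conditions of Proposition~\ref{p:adv} hold and $n\alpha/A\le o/2$.

Take $m=\lceil n/2\rceil$ and $v=2$. By \eqref{e:W}, on clean data $\ip W\omega$ converges in law to $\mc N(b',1)$, where $b'=2^{-3/2}b>0$. Suppose that $\mc D(m,2)\to0$ along a subsequence. For suitable maps $\mc M$, the same convergence then holds for the modified sample of Proposition~\ref{p:adv}. The second moments are at most $5$, so the means converge to $b'$. This contradicts $|\E\ip W\omega|\le Cs^{-1/8}$.

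For any $\mc M$, Markov's inequality gives $\Pb(\ip W\omega>b'/2)\le20/b'^2$. Hence
\[
\liminf\mc D(m,2)\ge\Phi(b'/2)-20/b'^2 .
\]
If $o\sqrt{\log n/n}\to\infty$, then $x_0$ can be taken arbitrarily large, and the right side tends to one. \qed

\subsection{Proof of Theorem~\ref{t:opt}}
Take $s=n^4$, $\alpha=\{o/(4n)\}\sqrt{\log(n/o)}$ and $A^2=\log(1/\alpha)$. Since $o/n$ is small, we have $\alpha\le c_0/2$ and $A^2\ge\frac12\log(n/o)$. Thus $n\alpha/A\le o/2$. Both $o$ and $n$ are large because $C\le\mu(o)\le\sqrt o$. Also $n\alpha^2e^{A^2/2}=n\alpha^{3/2}\le s^{1/4}$, so Proposition~\ref{p:adv} applies.

Let $B_\omega=\{\ip W\omega\le10\}$. Averaged over $\omega$, the output of $\mc M$ lies in $B_\omega$ with probability at least $1-5/100-e^{-o/6}\ge1/2$. Fix an $\omega$ for which this bound holds.

Under $P_{m,v}$, outside an event of probability $Ce^{-cn}$, we have $W=W_0$ and $\|Y'\|_2\ge v\sqrt m/2$. By \eqref{e:W}, $P_{m,v}(B_\omega)\le\Phi(10-c\alpha\sqrt n)+Ce^{-cn}$. Since $\alpha\sqrt n\asymp\mu(o)\ge C$, this is at most $e^{-c\mu(o)^2}$. \qed

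\section{Relation between robustness and confidence}\label{s:equiv}

\subsection{Proof of Theorem~\ref{t:equiv}(a)}
The estimator $\mc A$ is an $(n,\delta_0,\delta)$-pilot with $\delta_0=(\delta/K)^2e^{-C\ell^2/n}$. Run Procedure~I with $k=o$ and $\gamma=1$, and return $\mc A(X,Y_K,\sqrt2\sigma)$. Apply Theorem~\ref{t:I} to the probability that the error exceeds $\sqrt2r\sigma$, multiplied by $1_{\mc X}(X)$. If the constant in $\delta_0$ is large, each of the $K+1$ terms $T_\mu(\delta_0)$ is at most $\delta/K$, by Lemma~\ref{l:T}. The total failure probability is at most $2\delta+(K+1)\delta/K+CKe^{-\ell}$. \qed

\subsection{Proof of Theorem~\ref{t:equiv}(b)}
We use the transportation inequality of \citet{Mar86}; see also \citet[Chapter~8]{BLM13}. If $P$ is a product measure on $\R^n$ and $P(B)>0$, then $P$ and $P(\cdot\mid B)$ can be coupled so that the expected number of differing coordinates is at most $\sqrt{(n/2)\log(1/P(B))}$.

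Let $p(X,\xi)$ be the probability that $\mc R(OX,O(X\beta^*+\xi))$ has error larger than $r\sigma$. The probability is over a uniformly random orthogonal $O$ and the random numbers of $\mc R$. Put
\[
B_X=\{\xi:p(X,\xi)>1/4\},\qquad\mc X=\bigl\{X:\Pb_\xi(B_X)\le e^{-o^2/(32n)}\bigr\}.
\]
The set $\mc X$ is invariant.

Consider the following adversary, who is given a design $\tilde X$ and a noise $\tilde\xi$. It draws a uniformly random $O$ and puts $X=O^\top\tilde X$, so that $X$ and $O$ are independent. If $X\notin\mc X$, it uses the coupling above to draw $\xi'$ from the noise law conditioned on $OB_X$. The expected number of coordinates in which $\xi'$ and $\tilde\xi$ differ is at most $o/8$. With probability at least $7/8$, this number is at most $o$, and the adversary then replaces $\tilde\xi$ by $\xi'$.

Given $X\notin\mc X$, the vector $O^\top\xi'$ lies in $B_X$ and is independent of $O$. Hence $\mc R$ fails against this adversary with conditional probability at least $1/4-1/8$. This proves $\Pb(X\notin\mc X)\le8\delta$.

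On clean data, run $\mc R$ with $N=\lceil o^2/(4n)\rceil$ independent rotations. In the seminorm $\|X\cdot\|_2/\sqrt n$, return an output that is the center of the smallest ball containing more than half of the outputs. If more than half of them have error at most $r\sigma$, this ball has radius at most $2r\sigma$ and contains one of them. Its center then has error at most $3r\sigma$. For $\xi\notin B_X$, Hoeffding's inequality shows that this happens with probability at least $1-e^{-N/8}$. For $X\in\mc X$, the total failure probability is at most $2e^{-o^2/(32n)}$. \qed

\appendix
\section{The Lasso as a pilot}\label{a:lasso}
The condition $\mathrm{RE}(s,5,\kappa)$ means that $\kappa\|x_J\|_2\le\|\Sigma^{1/2}x\|_2$ whenever $|J|\le s$ and $\|x_{J^c}\|_1\le5\|x_J\|_1$. The following bound is essentially known \citep{BLT18}. We include a proof in the form needed here.

\begin{proposition}\label{p:lasso}
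Let $d\ge3$, $\|\beta^*\|_0\le s$ and $\rho^2=\max_j\Sigma_{jj}$. Suppose that $\Sigma$ satisfies $\mathrm{RE}(s,5,\kappa)$ and $\rho^2s\log d\le c\kappa^2m$. For a clean sample of size $m$ with noise level $v$, let $\hat\beta$ be the minimizer of smallest Euclidean norm of $\|Y-X\beta\|_2^2/(2m)+\lambda_s\|\beta\|_1$, where $\lambda_s=10\rho v\sqrt{\log d/m}$. There is an invariant set $\mc X$, not depending on $v$, with $\Pb(X\notin\mc X)\le Ce^{-cm}$ and with the following property. For $X\in\mc X$ and $0\le t\le\sqrt m$, with probability at least $1-e^{-t^2/2}$,
\[
\max\left\{\frac{\|X(\hat\beta-\beta^*)\|_2}{\sqrt m},\ \|\Sigma^{1/2}(\hat\beta-\beta^*)\|_2\right\}\le Cv\left(\frac\rho\kappa\sqrt{\frac{s\log d}m}+\frac t{\sqrt m}\right).
\]
In particular, the Lasso is a strong $(m,e^{-cm},Ce^{-cm})$-pilot.
\end{proposition}
\begin{proof}
Let $\mc X$ be the set of matrices whose columns have norm at most $2\rho\sqrt m$ and which satisfy
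\begin{align}\label{e:RWY}
\frac{\|Xx\|_2}{\sqrt m}\ge\frac14\|\Sigma^{1/2}x\|_2-9\rho\sqrt{\frac{\log d}m}\,\|x\|_1\qquad\text{for all }x\in\R^d .
\end{align}
By Theorem~1 of \citet{RWY10}, \eqref{e:RWY} holds with probability at least $1-Ce^{-cm}$. The same is true of the column bound, since $\kappa\le\rho$ implies $\log d\le cm$.

Fix $X\in\mc X$. The function
\[
\xi\mapsto\sup\bigl\{\xi^\top Xx/m-\lambda_s\|x\|_1/2:\ \|Xx\|_2\le\sqrt m\bigr\}
\]
is $m^{-1/2}$-Lipschitz. It vanishes when $\|X^\top\xi\|_\infty\le m\lambda_s/2$, which has probability at least $1/2$. By Gaussian concentration, it is at most $t'=vt/\sqrt m$ with probability at least $1-e^{-t^2/2}$.

Put $\Delta=\hat\beta-\beta^*$, $U=\|X\Delta\|_2/\sqrt m$ and $E=\|\Sigma^{1/2}\Delta\|_2$, and let $S$ be the support of $\beta^*$. On the event above, the optimality condition and homogeneity give
\[
U^2\le\frac{\xi^\top X\Delta}m+\lambda_s(\|\beta^*\|_1-\|\hat\beta\|_1)\le\frac{\lambda_s}2\bigl(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\bigr)+t'U .
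\]
If $\|\Delta_{S^c}\|_1\le5\|\Delta_S\|_1$, then $\|\Delta\|_1\le6\|\Delta_S\|_1\le6\sqrt sE/\kappa$. Now \eqref{e:RWY} gives $E\le8U$, and so $U\le12\lambda_s\sqrt s/\kappa+t'$. Otherwise, $U^2+\lambda_s\|\Delta\|_1/6\le t'U$. Then $U\le t'$ and $\|\Delta\|_1\le6t'^2/\lambda_s$, and \eqref{e:RWY} gives $E\le4t'+Ct'^2/v\le Ct'$. The last claim follows by taking $t=c\sqrt m$.
\end{proof}

\end{document}
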